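# Two Partial Assignments Suffice: Testing a Fully Subquery Consistent Sampler from Polylogarithmically Many of Its Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained sampler receives a formula $\varphi$ and a weight function, and should output each solution with probability proportional to its weight. The tester Barbarik2 checks such a sampler by running it on formulas $\varphi\wedge(\sigma_1\vee\sigma_2)$. When $\sigma_1,\sigma_2$ assign all $n$ variables, every tester of this kind needs $\Omega(\sqrt{n/\log n})$ samples for some weights.

We show that the same formulas are exponentially more informative when $\sigma_1,\sigma_2$ assign a well-chosen subset of the variables. We assume *full subquery consistency*: on these formulas, the sampler's entire output follows its distribution on $\varphi$ conditioned on $\sigma_1\vee\sigma_2$. For arbitrary weights, our algorithm then estimates the $\ell_1$ distance to the target, to any fixed accuracy, from $O(\log^3n\log\log n)$ samples of the sampler under test. It also calls an ideal sampler a number of times polynomial in $n$ and in the logarithm of the largest weight ratio.

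Under this assumption $\Omega(\log n/\log\log n)$ samples are necessary. Polynomially many are necessary if consistency holds only on the assigned variables, or only for subcubes and pairs of complete assignments.

## 1 Introduction

Probabilistic inference often comes down to drawing a solution of a formula $\varphi$ with probability proportional to a weight $\mathtt{wt}$. Exact samplers are slow, and fast samplers usually carry no guarantee. Ordinary samples cannot supply the missing guarantee, since a sound test needs exponentially many of them in the number $n$ of variables.

Chakraborty and Meel [10] addressed this for uniform targets by running the sampler on a *kernel formula* $\varphi\wedge(\sigma_1\vee\sigma_2)$. If the sampler treats the added constraint as conditioning, its answers reveal the relative probabilities of $\sigma_1$ and $\sigma_2$, and a number of samples independent of $n$ suffices. Meel, Pote and Chakraborty [13] extended the method to arbitrary weights. Their tester, Barbarik2, has a sample bound quadratic in the *tilt*, the largest ratio between the weights of two solutions. The tilt can be exponential in $n$. Pote and Meel [16] later reduced the cost to $\widetilde O(n)$.

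Little room remains along this line. Two solutions of very different weights cannot be usefully compared, and this forces $\Omega(\sqrt{n/\log n})$ samples [8, 14]. However, that lower bound concerns complete assignments. The kernel of [13] is defined for two assignments to *any* subset of the variables. This raises the question: *can the kernel formulas test a sampler against an arbitrary weighted target without polynomial dependence on the dimension?*

Our primary contribution is an algorithm, LadderTest, which shows that they can when the sampler's whole output respects the conditioning. For fixed accuracy it draws $O(\log^3n\log\log n)$ samples from the sampler under test, whatever the tilt. It estimates the $\ell_1$ distance itself, so it separates distance at most $\varepsilon$ from distance at least $\eta$ for every $\varepsilon<\eta$. Like Barbarik2, it evaluates $\mathtt{wt}$ and calls an ideal sampler. It makes polynomially many of these calls.

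Our consistency assumption is stronger than that of [13], and we prove that a strengthening is unavoidable. Under the original assumption, every black-box tester needs $\Omega(n^{1/6})$ samples, even for a product target. Subcube queries and complete-pair queries, used together, also need polynomially many. Under our assumption we prove a lower bound of $\Omega(\log n/\log\log n)$. The worst-case sample complexity for fully consistent samplers is therefore $(\log n)^{\Theta(1)}$.

## 2 Notations and Preliminaries

Fix a satisfiable formula $\varphi$ and a sampling set $S$ of $n\ge2$ variables. Let $R\subseteq\{0,1\}^S$ be the set of solutions projected to $S$, and let $\mathtt{wt}:R\to(0,1)$. We write $\mathtt{wt}(C)=\sum_{y\in C}\mathtt{wt}(y)$ and $tilt=\max_{y,y'\in R}\mathtt{wt}(y)/\mathtt{wt}(y')$.

The *target* is $P(y)=\mathtt{wt}(y)/\mathtt{wt}(R)$. The *ideal sampler* $\mathcal A$ samples proportionally to $\mathtt{wt}$ on every formula and reports when a formula is unsatisfiable. On $\varphi$, the sampler under test $\mathcal G$ outputs independent samples from a distribution $Q$ on $R$. It is *$\eta$-far* if $\|P-Q\|_1\ge\eta$. For nonempty $C\subseteq R$ we put
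$$f(C)=Q(C)/P(C).$$

**Definition 1 (Cubes and cells).** A *cube* is a partial assignment to $S$ that extends to a member of $R$. We identify it with the set of those extensions. Its unassigned variables are *free*. A *$T$-cell* is a cube that assigns exactly the variables in $T$.

**Definition 2 (Levels and profiles).** The *level* of a cube or solution $C$ is $\mathrm{lev}(C)=\lfloor\log_2\mathtt{wt}(C)\rfloor$. The *profile* $\pi_C$ is the distribution of $\mathrm{lev}(y)$ for $y\sim P(\cdot\mid C)$. We write $d(C,C')$ for the total variation distance between $\pi_C$ and $\pi_{C'}$.

The algorithm is given a number $L\ge\log_2 tilt+2$, which bounds the number of levels of solutions.

**Definition 3 (Loudness and spread).** The *loudness* $\lambda_i(C)$ of a free variable $i$ is the largest $d(C,C')$ over the one or two cubes $C'$ obtained from $C$ by assigning $i$. The *spread* of $C$ is
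$$V(C)=\sum_i\min_{b\in\{0,1\}}P(y_i=b\mid C).$$

### 2.1 The Kernel and the Consistency Assumption

Let $T\subseteq S$, and let $\sigma_1,\sigma_2$ define distinct $T$-cells $D_1,D_2$. The kernel of [13] returns $\varphi\wedge(\sigma_1\vee\sigma_2)$, conjoined with satisfiable constraints on fresh variables. The solutions of this *kernel formula*, projected to $S$, are $D_1\cup D_2$.

**Definition 4.** $\mathcal G$ is *fully subquery consistent* for $\varphi$ if, on every kernel formula with $Q(D_1\cup D_2)>0$, it outputs independent samples from $Q(\cdot\mid D_1\cup D_2)$. It is *subquery consistent* if this is required only of the restrictions of the samples to $T$.

The second notion is Definition 9 of [13], with sampling over $T$ read as projection to $T$.

Full consistency lets us sample from $Q(\cdot\mid C)$ for any cube with $Q(C)>0$. Indeed, a cube with at least two solutions is a union of two cells, and a cube with one solution needs no query.

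## 3 Related Work

Conditional sampling was introduced in [8, 9]. We quote bounds for fixed accuracy on $\{0,1\}^n$.

With arbitrary conditioning sets, the distance to a known target can be estimated with $O(1)$ queries [14], and the distance between two unknown distributions with $O(\log n)$ [3]. These algorithms use sets that the kernel cannot express.

The kernel contains two well-studied oracles. With *pairs of complete assignments*, identity testing takes $\widetilde\Theta(\sqrt n)$ queries [8, 14]. The testers of [13, 16] use this oracle. With *subcubes* [5], uniformity testing takes $\widetilde\Theta(\sqrt n)$ queries [7], and $\widetilde O(n)$ suffice for equivalence testing [2]. Distance estimation with subcubes is possible with $\widetilde O(n^2)$ queries [1, 6] and needs $\Omega(n/\log n)$ [12]. Thus each oracle alone has polynomial complexity.

Several of our ingredients are known:

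- Grouping solutions by level is the bucketing used in [14, 16].
- Our coins are a form of Bennett's acceptance-ratio method [4].
- We multiply ratios along nested sets as in [11], using the negative-binomial estimator of [12].
- Charging conditioning steps to entropy is familiar from correlation rounding [17].
- The lower bounds use random sign perturbations as in [15], and one uses geometrically growing buckets as in [8].

The main new step is to show that, for every target, a typical solution can be reached through $O(\log n)$ nested cubes in which the kernel can compare each cube with the next.

## 4 An Overview of the LadderTest Algorithm

Since
$$1-\tfrac12\|P-Q\|_1=\mathbb E_{x\sim Q}\min\{1,1/f(x)\},$$
it is enough to estimate $f(x)$ for a few samples $x$. LadderTest builds a *ladder* of cubes $R=C_0\supseteq C_1\supseteq\dots\supseteq C_k=\{x\}$. It estimates $f(C')/f(C)$ for each *rung* $(C,C')$ of consecutive cubes and multiplies the results.

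Two cubes with similar profiles can be compared however different their masses are. We draw a solution from one, use $\mathcal A$ to find a solution of the same level in the other, and compare the two solutions. The level of a random solution has entropy $O(\log n)$, so the profile changes substantially only $O(\log n)$ times on average.

The difficulty is that one rare value of a variable can change the profile abruptly, leaving a tiny cube that resembles nothing above it. We postpone such variables. A *quiet* rung assigns variables of small loudness until the profile has drifted or only loud variables remain.

In the latter case, a *loud* rung assigns a random batch of variables. The rare outcomes of the batch are cells on a common set of variables, and typically occupy only $O(\log n)$ levels. The kernel can therefore compare them with each other. We show that every loud rung makes progress by revealing information about the level or by reducing the spread.

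**Parameters.** For accuracy $\zeta$ and failure probability $\delta$, with $c_0$ a large absolute constant, set
$$\gamma=\frac\zeta{22},\quad\theta=\frac\gamma{32},\quad c=\frac\theta{128},\quad K=\frac{c_0\ln(n/\gamma)}{\gamma^3},\quad\beta=\frac\gamma{2K},\quad M=\Big\lceil\frac{8L}\gamma\Big\rceil,$$
$$B=\Big\lceil\log_2\frac{n+1}\beta\Big\rceil,\quad B^*=1+(B+1)\Big(1+\ln\frac1\beta\Big),\quad s=\Big\lceil\frac{2K}{\gamma^3}\Big\rceil,\quad N_{\max}=\Big\lceil\frac{156sKB^*}{\gamma^6}\Big\rceil.$$

A hat denotes an estimate computed from fresh samples of $\mathcal A$. We require $\hat d$ and $\hat\lambda_i$ to have error at most $\theta/2$, $\hat P(D\mid C)$ to have error at most $1/8$, and $V\le\hat V\le V+c$.

**Algorithm 1: LadderTest**

1. Repeat $t=\lceil\ln(4/\delta)/(2\gamma^2)\rceil$ times:
   1. Draw $x\sim Q$ and run Descend$(x)$.
   2. For the $j$th rung $(C,C')$, let $N_j$ be the number of tosses of Coin$(C,C')$ needed for $s$ successes. Define $N'_j$ likewise for Coin$(C',C)$.
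   3. Set $X=\min\{1,\prod_jN_j/N'_j\}$. Abort the round with $X=0$ if there are more than $K/\gamma$ rungs, or if more than $N_{\max}$ tosses would be needed.
2. Return $2(1-\bar X)$, where $\bar X$ is the average of the values $X$.

**Algorithm 2: Descend$(x)$**

Start from the empty assignment $C=R$. While $C$ has a free variable:

1. Set $D=C$.
2. While $\hat d(C,D)\le3\theta/2$ and some free variable $i$ has $\hat\lambda_i(D)\le3\theta/2$, add $y_i=x_i$ to $D$ for the first such $i$.
3. Record the quiet rung $(C,D)$ and set $C=D$.
4. If $C$ has $r\ge1$ free variables, and Step 2 ended because all of them failed the loudness test:
   1. Set $m=\min\{r,\lceil2cr/\hat V(C)\rceil\}$. Order the free variables uniformly at random as $i_1,\dots,i_r$.
   2. For $k=1,\dots,m$, add $y_{i_k}=x_{i_k}$ to $D$, stopping early if $\hat P(D\mid C)\le5/8$.
   3. Record the loud rung $(C,D)$ and set $C=D$.

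**Algorithm 3: Coin$(C,C')$**

Here $C,C'$ are the ends of a rung, in either order. For a quiet rung let $T=S$. For a loud rung let $T$ be the variables assigned at its lower end.

1. Draw $y\sim Q(\cdot\mid C)$.
2. Choose $y'$ as follows.
   - For a loud rung, draw $y'\sim P(\cdot\mid C')$.
   - For a quiet rung, make up to $M$ attempts. Each picks one of the two ends by a fair coin and draws $y'$ from $P$ conditioned on it. Stop when $\mathrm{lev}(y')=\mathrm{lev}(y)$. Fail unless this happens on an attempt that picked $C'$.
3. Let $D,D'$ be the $T$-cells of $y,y'$. Draw one sample from $Q(\cdot\mid D\cup D')$ and one from $P(\cdot\mid D\cup D')$. Succeed if the first lies in $D'$ and the second lies in $D$.

### 4.1 Theoretical Analysis

**Theorem 1.** *Let $\varphi$ and $\mathtt{wt}$ be arbitrary, let $\zeta,\delta\in(0,1)$, and let $\mathcal G$ be fully subquery consistent for $\varphi$.*

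- *With probability at least $1-\delta$, LadderTest returns a number within $\zeta$ of $\|P-Q\|_1$.*
- *It draws $\widetilde O(\zeta^{-17}\log^3n\,\log(2/\delta))$ samples from $\mathcal G$, all on $\varphi$ or on kernel formulas. Here $\widetilde O$ hides one factor $\log\log n$ and powers of $\log(1/\zeta)$.*
- *Its running time, counting each call to $\mathcal G$, $\mathcal A$ or $\mathtt{wt}$ as one step, is polynomial in $n$, $L$, $1/\zeta$ and $\log(1/\delta)$.*

Take $\zeta=(\eta-\varepsilon)/3$ and compare the output with $(\varepsilon+\eta)/2$. This gives a tester for fully consistent samplers that accepts at distance at most $\varepsilon$ and rejects at distance at least $\eta$. Unlike Barbarik2, it uses consistency for acceptance as well as rejection. The proof of Theorem 1 is in Appendix A.

## 5 Lower Bounds

A black-box tester knows $\varphi$ and $\mathtt{wt}$, has unlimited computation, and may run $\mathcal G$ on any inputs. Call it *valid for a class* of samplers if it accepts the ideal sampler and rejects every $1/5$-far sampler in the class, each with probability at least $2/3$.

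**Theorem 2.** *For each class below and all large $n$, there are $\varphi$ and $\mathtt{wt}$ on which every valid tester has the stated worst-case sample complexity.*

- *(a) Fully subquery consistent samplers: $\Omega(\log n/\log\log n)$.*
- *(b) Subquery consistent samplers: $\Omega(n^{1/6})$.*
- *(c) Samplers that condition $Q$ correctly on every cube and every pair of complete assignments: $\Omega((n/\log n)^{1/4})$.*

*In (a) and (b), the target is the product of $n$ Bernoulli$(1/3)$ variables.*

Part (b) shows that a polylogarithmic tester must use the output outside $T$. Part (c) shows that it must use pairs of partial assignments. The proof is in Appendix B.

## 6 Conclusion

For fully subquery consistent samplers, kernel formulas on partial assignments reduce the number of samples drawn from the sampler under test to $(\log n)^{\Theta(1)}$. The exact exponent lies between 1 and 3.

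We have not optimized the dependence on $\zeta$, and we make no claim of practical speed. It remains open whether, with this kernel, the calls to the ideal sampler can also be made polylogarithmic.

## References

[1] T. Adar. Tight simulation of a distribution using conditional samples. arXiv:2506.18444.

[2] T. Adar, E. Fischer, A. Levi. Improved bounds for high-dimensional equivalence and product testing using subcube queries. arXiv:2408.02347.

[3] T. Adar, E. Fischer, A. Levi. Optimal mass estimation in the conditional sampling model. arXiv:2503.12518.

[4] C. H. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*, 1976.

[5] R. Bhattacharyya, S. Chakraborty. Property testing of joint distributions using conditional samples. *TOCT*, 2018.

[6] R. Bhattacharyya, S. Chakraborty, Y. Pote, U. Sarkar, S. Sen. Testing self-reducible samplers. *AAAI*, 2024.

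[7] C. Canonne, X. Chen, G. Kamath, A. Levi, E. Waingarten. Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. *SODA*, 2021.

[8] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.*, 2015.

[9] S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. *SIAM J. Comput.*, 2016.

[10] S. Chakraborty, K. S. Meel. On testing of uniform samplers. *AAAI*, 2019.

[11] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.*, 1986.

[12] G. Kumar ⓡ K. S. Meel ⓡ Y. Pote. Tolerant testing of high-dimensional samplers with subcube conditioning. arXiv:2308.04264.

[13] K. S. Meel ⓡ Y. Pote ⓡ S. Chakraborty. On testing of samplers. *NeurIPS*, 2020.

[14] S. Narayanan. On distribution testing in the conditional sampling model. arXiv:2007.09895.

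[15] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

[16] Y. Pote ⓡ K. S. Meel. On scalable testing of samplers. *NeurIPS*, 2022.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

# Appendix

## A Proof of Correctness of LadderTest

Each run of Descend uses $O(n^2)$ estimates. Each concerns distributions on at most $L$ levels, or at most $n$ probabilities, under $P$ conditioned on a cube. Polynomially many samples of $\mathcal A$ make all estimates in all rounds accurate with probability at least $1-\delta/2$.

In the analysis we replace every inaccurate estimate by the exact value. This changes the output with probability at most $\delta/2$.

Let $\omega$ be the randomness of Descend, including its estimates. For fixed $\omega$, Descend is a decision tree. In particular, if $C$ is on the ladder of $x$ and $y\in C$, then the ladders of $x$ and $y$ agree down to $C$.

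For a rung $(C,C')$, let $a$ and $b$ be the success probabilities of Coin$(C,C')$ and Coin$(C',C)$. Let $\mu(y)=\min\{P(y),Q(y)\}$. Theorem 1 follows from three lemmas.

**Lemma 1.** *For every rung with $Q(C')>0$, we have $a\,f(C)=b\,f(C')>0$.*

**Lemma 2.** *For $x\sim P$, the expected number of rungs is at most $K$.*

**Lemma 3.** *Outside a set of pairs $(x,\omega)$ of measure at most $7\gamma$ under $\mu\times\mathrm{Law}(\omega)$, the ladder has at most $K/\gamma$ rungs and*
$$\sum_{\text{rungs}}\Big(\frac1a+\frac1b\Big)\le\frac{156KB^*}{\gamma^5}.$$

### A.1 Proof of Lemma 1

Given the cell $D$, Step 2 of Coin$(C,C')$ selects a cell $D'\subseteq C'$ with probability $\kappa(D,D')P(D'\mid C')$. For a loud rung, $\kappa=1$. For a quiet rung, $\kappa$ vanishes unless both cells have the same level $j$, and then it equals
$$\kappa_j=\frac{1-\big(1-(\pi_C(j)+\pi_{C'}(j))/2\big)^M}{\pi_C(j)+\pi_{C'}(j)}.$$
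In both cases $\kappa$ is unchanged when the two ends exchange roles. Now
$$a=\sum_{D\subseteq C,\;D'\subseteq C'}\frac{Q(D)}{Q(C)}\,\kappa(D,D')\,\frac{P(D')}{P(C')}\,\frac{Q(D')}{Q(D\cup D')}\,\frac{P(D)}{P(D\cup D')},$$
where terms with $Q(D\cup D')=0$ are zero. Hence $a\,f(C)$ equals
$$\alpha:=\sum_{D,D'}\kappa(D,D')\,P(D\mid C)\,P(D'\mid C')\,\frac{Q(D)Q(D')}{Q(D\cup D')P(D\cup D')}.\tag{1}$$
This expression is symmetric in the two ends, so it also equals $b\,f(C')$. Any term with $D=D'\subseteq C'$ and $Q(D)>0$ is positive. ∎

### A.2 Proof of Lemma 2

**The potential.** With $H$ denoting entropy in nats, put
$$\Psi(C)=H(\pi_C)+\ln(V(C)+c).$$
For $y\sim P$, the nonnegative integer $\mathrm{lev}(R)-\mathrm{lev}(y)$ has mean at most $\mathbb E\log_2(1/P(y))+1\le n+1$. Comparison with the geometric distribution gives $H(\pi_R)\le\ln(e(n+2))$. Also $V(R)\le n$, and $\Psi\ge\ln c$ always.

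Condition on the history up to a cube $C$ of the ladder. Then $x\sim P(\cdot\mid C)$, and the next cube $C'$ is the part containing $x$ in an independent random partition of $C$. Therefore $\mathbb E\pi_{C'}=\pi_C$. Pinsker's inequality gives
$$H(\pi_C)-\mathbb EH(\pi_{C'})=\mathbb E\,\mathrm{KL}(\pi_{C'}\|\pi_C)\ge2\,\mathbb E\,d(C,C')^2.$$

By concavity of the minimum, $v=(V(C')+c)/(V(C)+c)$ has mean at most 1. Thus
$$-\mathbb E\ln v\ge\mathbb E(v-1-\ln v)\ge\tfrac12\mathbb E(1-v)_+^2.$$
Call $2d(C,C')^2+\frac12(1-v)_+^2$ the *progress* of the rung. Summing the decreases of $\Psi$ yields
$$\mathbb E[\text{total progress}]=O(\log(n/\gamma)).\tag{2}$$

**Quiet rungs.** A quiet rung ended by the test on $\hat d$ has $d(C,C')>\theta$, so its progress is at least $2\theta^2$. Every other quiet rung is last or is followed by a loud rung. It remains to count loud rungs.

**Loud rungs.** Consider a loud rung starting at $C$, and condition also on $m$. In the rest of this proof, $P$ is conditioned on $C$.

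Let $z_i$ be a most likely value of the free variable $i$. Put $p_i=P(y_i\ne z_i)$ and $V=V(C)=\sum_ip_i$. Every free variable has loudness above $\theta$, so $p_i>0$. Since $\pi_C$ is the mixture of the two branch profiles,
$$p_i\,d(C,\{y_i\ne z_i\})=(1-p_i)\,d(C,\{y_i=z_i\}).$$
As $p_i\le1/2$, it follows that
$$d(C,\{y_i\ne z_i\})>\theta.\tag{3}$$

The choice of $m$ gives
$$V>c\ \Rightarrow\ mV/r\ge c,\qquad m\ge2\ \Rightarrow\ mV/r\le4c.\tag{4}$$
Let $Z_k\subseteq C$ be the cube agreeing with $z$ on $i_1,\dots,i_k$. The loop stops as soon as $x$ disagrees with $z$, because the current cube then has mass at most $1/2$. It never stops early at a cube of mass above $3/4$.

If $V\le c$, then $m=r$ and $P(Z_r)\ge1-c$. Such a rung is the last with probability at least $1-c$. The expected number of these rungs is therefore at most 2.

Now suppose $V>c$. We show that the expected progress is $\Omega(\theta^3)$. Define
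$$u_{i,k}=P(y_i\ne z_i,\ y\in Z_k),\qquad U_k=\sum_iu_{i,k}.$$
Call $k$ *fresh* if $P(Z_k)\ge1-\theta/8$ and $U_k\ge(1-\theta/4)V$. The index 0 is fresh, and so is every index below a fresh one.

*Case 1: $m-1$ is fresh with probability at least $1/2$.* Fix $k\le m$ and condition on $i_1,\dots,i_{k-1}$ for which $k-1$ is fresh. Call $i$ *intact* if $u_{i,k-1}\ge(1-\theta/2)p_i$. Intact variables are still free.

Since $V-U_{k-1}\le\theta V/4$, the variables that are not intact have total $p_i$ at most $V/2$. So the intact variables have total $u_{i,k-1}$ at least $V/4$.

For intact $i$, the cube $Z_{k-1}\cap\{y_i\ne z_i\}$ holds at least a $1-\theta/2$ fraction of the mass of $\{y_i\ne z_i\}$. By (3), its profile is at distance more than $\theta/2$ from $\pi_C$. Each intact variable is chosen as $i_k$ with probability at least $1/r$. The rung therefore ends at step $k$ in such a cube with probability at least $V/(4r)$.

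Summing over $k$ and using (4),
$$\Pr[d(C,C')>\theta/2]\ge\frac12\cdot\frac{mV}{4r}\ge\frac c8.$$
The expected progress is at least $c\theta^2/16$.

*Case 2: $m-1$ is fresh with probability below $1/2$.* Then $m\ge2$, and (4) gives $\mathbb E[1-P(Z_m)]\le mV/r\le\theta/32$. By Markov's inequality, $P(Z_m)\ge1-\theta/8$ with probability at least $3/4$.

With probability at least $1/4$, this bound holds although $m-1$ is not fresh. In that event $U_m\le U_{m-1}<(1-\theta/4)V$, and so
$$V(Z_m)\le U_m/P(Z_m)\le(1-\theta/8)V.$$
The rung then ends at $Z_m$ with probability at least $1-\theta/8$. Since $V>c$, this gives $1-v\ge\theta/16$. The expected progress is $\Omega(\theta^2)$.

Together with (2), the two cases bound the expected number of rungs by $O(\theta^{-3}\log(n/\gamma))$. This is at most $K$ for large enough $c_0$. ∎

### A.3 Proof of Lemma 3

If two cells $D,D'$ have the same level, then $P(D\cup D')\le3\min\{P(D),P(D')\}$. Also $Q(D)Q(D')/Q(D\cup D')\ge\frac12\min\{Q(D),Q(D')\}$. So the last factor in (1) satisfies
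$$\frac{Q(D)Q(D')}{Q(D\cup D')P(D\cup D')}\ge\frac{\min\{f(D),f(D')\}}6.\tag{5}$$

**Discarding atypical solutions.** Let $E_0=\{x:f(x)\ge\gamma\}$, so that $\mu(R\setminus E_0)\le\gamma$. For fixed $\omega$, define:

- $E_1$: those $x\in E_0$ with $P(E_0\mid C,\ \mathrm{lev}(y)=\mathrm{lev}(x))\ge\gamma$ for every $C$ on their ladder;
- $E_2$: those $x\in E_1$ with $P(E_1\mid C)\ge\gamma$ for every $C$ on their ladder;
- $E_3$: those $x\in E_2$ with $f(C)\le1/\gamma$ for every $C$ on their ladder.

Each of these three steps removes $P$-mass at most $\gamma$. For the first, group the removed solutions by their level $j$ and their first violating cube $C$. The sets $C\cap\{\mathrm{lev}=j\}$ so obtained are disjoint, and $E_0$ holds less than a $\gamma$ fraction of each. The second step is the same without levels. For the third, the first violating cubes are disjoint and satisfy $P(C)<\gamma Q(C)$.

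Since $\mu\le P$, we get $\mu(R\setminus E_3)\le4\gamma$.

**Quiet rungs.** Let $(C,C')$ be a quiet rung of some $x\in E_3$. Its last variable was assigned when the drift and the loudness were both at most $2\theta$. Hence $d(C,C')\le4\theta$.

The levels with $\pi_{C'}(j)>2\pi_C(j)$ therefore have $\pi_{C'}$-mass at most $8\theta=\gamma/4$. The levels with $\pi_{C'}(j)<\gamma/(4L)$ also have mass at most $\gamma/4$. Let $J$ be the set of remaining levels. Then
$$P(E_1,\ \mathrm{lev}(y)\in J\mid C')\ge\gamma/2,\qquad\kappa_j\pi_C(j)\ge\frac{1-1/e}3\ge\frac16\quad(j\in J).$$

If $E_1\cap C'$ contains a solution of level $j$, then $C$ is on that solution's ladder. Consequently $P(E_0,\ \mathrm{lev}(y)=j\mid C)\ge\gamma\pi_C(j)$.

In (1), keep only solutions $D$ in $E_0$ and $D'$ in $E_1$ with a common level in $J$. By (5),
$$\alpha\ge\frac\gamma6\cdot\frac\gamma6\cdot\frac\gamma2=\frac{\gamma^3}{72}.\tag{6}$$

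**Loud rungs.** For a loud rung starting at $C$, and a set $T$ containing the variables assigned by $C$, define
$$\rho_T(x)=P\big(y\in E_0,\ \text{the }T\text{-cells of }x\text{ and }y\text{ have the same level}\ \big|\ C\big).$$
Write $\rho$ for this quantity when $T$ is the set assigned by the lower end $C'$.

Every cell satisfies $f(D)\ge\gamma P(E_0\mid D)$. For $x\in E_3$, this gives $f(C')\ge\gamma^2$. Hence $\min\{f(D),f(C')\}\ge\gamma^2P(E_0\mid D)$, and (1) and (5) yield
$$\alpha\ge\gamma^2\rho/6.\tag{7}$$

We next bound $1/\rho$ on average, for $x\sim P$. Condition on the history up to $C$ and on $m$, and let $z$ be as in Section A.2. Call the rung *regular* if $P(C'\mid C)\ge2^{-B}$ and $x$ agrees with $z$ on $i_k$ for every $k\le\beta m$.

For fixed $\omega$ there are at most $n+1$ possible cubes $C'$, so the first condition fails with probability at most $\beta$. The second is vacuous if $m=1$. Otherwise it fails with probability at most $\beta mV/r\le\beta$, by (4). By Lemma 2, the ladder contains an irregular rung with probability at most $2\beta K=\gamma$.

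We claim that
$$\mathbb E\big[\mathbf 1\{x\in E_0,\ \text{the rung is regular}\}/\rho\big]\le B^*,\tag{8}$$
where the quotient is zero when the indicator is zero.

For fixed $\omega$, at most one outcome $C'$ contains no disagreement with $z$. On it, $\rho\ge P(E_0\cap C'\mid C)$, so it contributes at most 1.

Otherwise the rung ends at the first disagreement, at some position $k$ with $\beta m<k\le m$. Let $T_k$ consist of $i_1,\dots,i_k$ and the variables assigned by $C$. Given $x$ and the set $T_k$, the order of $i_1,\dots,i_k$ is uniform. So the first disagreement is at position $k$ with conditional probability at most $1/k$.

For fixed $T_k$, the cells of conditional mass at least $2^{-B}$ occupy at most $B+1$ levels. By the definition of $\rho_{T_k}$, each level contributes at most 1 to $\mathbb E[\mathbf 1\{x\in E_0\}/\rho_{T_k}(x)]$. Position $k$ thus contributes at most $(B+1)/k$. Since $\sum_{\beta m<k\le m}1/k\le1+\ln(1/\beta)$, claim (8) follows.

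**Combining the bounds.** By Lemma 2, (8) and Markov's inequality, each of the following has probability at most $\gamma$ for $x\sim P$:

- the ladder has more than $K/\gamma$ rungs;
- $x\in E_0$, and the sum of $1/\rho$ over regular loud rungs exceeds $KB^*/\gamma$.

Discard these events, the ladders with an irregular rung, and the complement of $E_3$. The discarded measure is at most $7\gamma$. For the remaining pairs, Lemma 1 together with (6) and (7) gives
$$\sum\Big(\frac1a+\frac1b\Big)=\sum\frac{f(C)+f(C')}\alpha\le\frac2\gamma\Big(\frac{72K}{\gamma^4}+\frac{6KB^*}{\gamma^3}\Big)\le\frac{156KB^*}{\gamma^5}.\qquad∎$$

### A.4 Proof of Theorem 1

Put $X^*=\min\{1,1/f(x)\}$. Then $Q(x)X^*=\mu(x)$, and $\mathbb EX^*=1-\frac12\|P-Q\|_1$.

Fix a ladder with $k\le K/\gamma$ rungs. Let $\widetilde X$ be the value the round would produce without the limit on tosses. Define
$$Y=\prod_j\frac{a_jN_j}s,\qquad Y'=\prod_j\frac{b_jN'_j}s.$$
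The factors are independent, with mean 1 and variance at most $1/s$. So $Y$ and $Y'$ have mean 1 and variance at most $(1+1/s)^k-1\le\gamma^2$. By Lemma 1 and $f(R)=1$,
$$\widetilde X=\min\Big\{1,\frac{Y}{Y'f(x)}\Big\}.$$

For positive $u,u'$, let $\Delta(u,u')=1-e^{-|\ln(u/u')|}$. This is a scale-invariant metric. It bounds $|\min\{1,u\}-\min\{1,u'\}|$ from above and satisfies $\Delta(u,1)\le|u-1|$. Hence
$$\mathbb E|\widetilde X-X^*|\le\mathbb E|Y-1|+\mathbb E|Y'-1|\le2\gamma.$$

For a pair retained by Lemma 3, the expected number of tosses is at most $\gamma N_{\max}$. The round then aborts with probability at most $\gamma$. Since $Q(x)X^*=\mu(x)$, we obtain $\mathbb E[X^*\mathbf 1\{\text{abort}\}]\le8\gamma$. Therefore $|\mathbb EX-\mathbb EX^*|\le10\gamma$.

By Hoeffding's inequality, $|\bar X-\mathbb EX|\le\gamma$ with probability at least $1-\delta/2$. Allowing for inaccurate estimates, the output is within $22\gamma=\zeta$ of $\|P-Q\|_1$ with probability at least $1-\delta$.

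Descend never calls $\mathcal G$. Each toss calls it at most twice, always on a set of positive $Q$-mass. The number of samples is thus at most
$$t(1+2N_{\max})=O\big(\gamma^{-11}K^2B^*\log(2/\delta)\big),$$
which is the stated bound. Each toss makes at most $M+1$ calls to $\mathcal A$, so the running time is polynomial. ∎

## B Proof of the Lower Bounds

Suppose a valid tester draws at most $q\ge1$ samples. Our hard samplers behave ideally on all inputs not mentioned below, so those inputs give no information.

### B.1 Proof of Theorem 2(a) and (b)

**The hard samplers.** Let $R=\{0,1\}^n$ and $\mathtt{wt}(y)=P(y)=(1/3)^{|y|}(2/3)^{n-|y|}$, where $|y|$ counts ones. For an integer $w\ge4$ and independent uniform signs $\xi_j$, define
$$F(k)=1+\tfrac12\,\xi_{\lfloor k/w\rfloor}\sin(2\pi k/w),\qquad Q_F(y)\propto P(y)F(|y|).$$
The function $F$ takes values in $[1/2,3/2]$ and is $(\pi/w)$-Lipschitz. Moreover, $F-1$ sums to zero on each *block* $\{jw,\dots,jw+w-1\}$.

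For $r\ge1$, the mass function of $W\sim\mathrm{Bin}(r,1/3)$ is unimodal with maximum $O(1/\sqrt r)$. Its oscillations over the blocks therefore sum to $O(1/\sqrt r)$. So every $h$ with $|h|\le1$ and zero sum on each block satisfies
$$|\mathbb E\,h(k+W)|=O(w/\sqrt r)\quad\text{for all integers }k.\tag{9}$$

Apply (9) to $F-1$ and to $\frac12\sin^2(2\pi k/w)-\frac14$. The normalizing constant of $Q_F$ is $1+O(w/\sqrt n)$, and $\|P-Q_F\|_1\ge\frac14-O(w/\sqrt n)$.

Fix a large absolute integer $\Lambda$ and assume
$$\Lambda q\le w\le\sqrt n/\Lambda.\tag{10}$$
Then every $Q_F$ is $1/5$-far.

On $\varphi$, the hard sampler draws from $Q_F$. On a kernel formula it first makes a *comparison*, choosing one of the two cells according to $Q_F$. In part (a), it then makes a *draw* from $Q_F$ conditioned on that cell. In part (b), it completes the cell according to $P$, which reveals nothing further. We count a sample on $\varphi$ as a draw with $n$ free variables.

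**Comparisons.** The ratio $Q_F(D)/P(D)$ for a $T$-cell with $k$ assigned ones is proportional to $\mathbb EF(k+W)$, where $W\sim\mathrm{Bin}(n-|T|,1/3)$. This function of $k$ is $(\pi/w)$-Lipschitz and lies in $[1/2,3/2]$.

If the two cells differ by $\ell$ in their numbers of assigned ones, the odds of the lighter cell under $P$ are $2^{-\ell}$. Passing to $Q_F$ changes its probability by $O(\ell2^{-\ell}/w)=O(1/w)$.

**Draws.** Call a draw with $r$ free variables *small* if $\sqrt r\le w/(\Lambda q)$, *large* if $\sqrt r\ge\Lambda q^2w$, and *critical for $w$* otherwise.

By the Lipschitz bound, the laws of a draw under $P$ and $Q_F$ differ by $O(\sqrt r/w)$ in total variation. We may therefore answer all comparisons and small draws according to $P$. This changes the law of the transcript by $O(1/\Lambda)$.

Under the ideal sampler, a large draw has $|y|$ in any specified block with probability $O(1/(\Lambda q^2))$. So two large draws share a block with probability $O(1/\Lambda)$.

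Consider a transcript with no critical draw and no shared block, whose large draws are $y^1,\dots,y^\ell$. By (9), its likelihood under the modified hard sampler, relative to the ideal sampler, is at least
$$\big(1+O(1/(\Lambda q^2))\big)^{-q}\prod_{j=1}^{\ell}F(|y^j|).$$
The product has expectation 1 over the signs, because the blocks are distinct. After averaging over the signs, the two transcript laws are therefore within total variation distance
$$\Pr_{\text{ideal}}[\text{some draw is critical for }w]+O(1/\Lambda).$$

Validity requires this distance to be at least $1/3$. For large $\Lambda$, every integer $w$ satisfying (10) must thus have
$$\Pr_{\text{ideal}}[\text{some draw is critical for }w]\ge1/4.\tag{11}$$

**Part (b).** Every draw has $r=n$. If $\Lambda^2q^3\le\sqrt n$, then $w=\Lambda q$ satisfies (10) and no draw is critical, contradicting (11). Hence $q=\Omega(n^{1/6})$.

**Part (a).** Take $w=(\Lambda^2q^3)^j$ for
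$$1\le j\le J:=\Big\lfloor\frac{\log(\sqrt n/\Lambda)}{\log(\Lambda^2q^3)}\Big\rfloor.$$
These values satisfy (10), and a draw is critical for at most one of them. Summing (11) gives $q\ge J/4$. Hence $q=\Omega(\log n/\log\log n)$. ∎

### B.2 Proof of Theorem 2(c)

Let $g=\lceil2\log_2n\rceil$. Choose an even $J=\Theta(\sqrt{n/\log n})$ and disjoint groups of variables of sizes $g,2g,\dots,Jg$. The solutions are the all-zero assignment and the nonzero assignments whose ones lie in a single group.

For a distribution $\nu$ on $[J]$, let $Q_\nu$ give mass $1/2$ to zero and spread mass $\nu_j/2$ uniformly over the nonzero solutions of group $j$. The target is $Q_\nu$ with $\nu$ uniform. If every $\nu_j$ equals $(1\pm\frac12)/J$, then $Q_\nu$ is $1/4$-far.

For these choices of $\nu$, we simulate each query using samples from $\nu$:

- A cube that assigns a one lies inside a single group, so its conditional distribution does not depend on $\nu$.
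- Every other cube contains zero and has mass at least $1/2$. Rejection sampling answers the query with at most two samples from $\nu$ in expectation.
- Two nonzero solutions in the same group are equally likely.
- For any other pair of solutions, returning the one with larger target weight errs with probability at most $3\cdot2^{-g}\le3/n^2$.

We may assume $q\le n$. Stopping the simulation after $100q$ samples from $\nu$ gives a test that distinguishes uniform $\nu$ from every perturbed $\nu$ with probability at least $3/5$. Any such test needs $\Omega(\sqrt J)$ samples [15]. Therefore $q=\Omega((n/\log n)^{1/4})$. ∎
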